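\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\Symm}{Symm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Len}{Len}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Long Training Paths in the Deep Linear Network]{Long Training Paths in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare gradient flow with geodesics in the balanced deep linear network of depth $N\ge 2$ and sufficiently large width $d$. Among strongly convex least squares losses whose training path runs from $I$ to the minimizer $2I$ inside the Frobenius ball of radius $5\sqrt d$, the worst ratio of path length to geodesic distance is $N\,2^{\Theta(d^2)}$, and the total geodesic curvature can be $2^{\Omega(d^2)}$. Without the restriction to a ball, the ratio is unbounded at fixed depth and width.
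\end{abstract}

\maketitle

\section{Introduction}
We write $\mathbb{M}_d$ for the real $d\times d$ matrices. Its subsets $\mathfrak{M}_d$, $\Symm_d$, $\mathbb{P}_d$, and $O_d$ consist of the invertible, symmetric, positive definite, and orthogonal ones. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\nabla$ is the Euclidean gradient.

\subsection{Training Paths and Geodesics}
A deep linear network (DLN) of depth $N$ and width $d$ represents a matrix as a product $X=W_N\cdots W_1$ of weights $W_p\in\mathbb{M}_d$. It is trained on a loss $E:\mathbb{M}_d\to\mathbb{R}$ by the Euclidean gradient flow of $E(W_N\cdots W_1)$ in $\mathbf W=(W_N,\dots,W_1)$. If the initial weights are balanced, meaning $W_{p+1}^TW_{p+1}=W_pW_p^T$, the product obeys the closed equation \cite{ACH}
\begin{equation}\label{eq:flow}
\dot X=-\mathcal{A}_X(\nabla E(X)),\qquad
\mathcal{A}_X(Z)=\sum_{p=1}^N (XX^T)^{\frac{N-p}{N}}Z(X^TX)^{\frac{p-1}{N}}.
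\end{equation}
On $\mathfrak{M}_d$ this is the gradient flow $\dot X=-\grad E$ of the Riemannian metric $g(Z,Z)=\langle Z,\mathcal{A}_X^{-1}Z\rangle$ \cite{BRTW,MenonYu}. We call its solutions \emph{training paths}. Length, distance, and curvature always refer to $g$. Since $\|\dot X\|_g^2=-\dot E=\|\dot{\mathbf W}\|^2$, the length of a training path is also the Euclidean length of the path of the weights.

Chen \cite{Chen} derived the geodesic equations of $g$ and gave explicit solutions for special endpoints. The simplest of these is
\begin{equation}\label{eq:geodesic}
X(t)=\bigl(1-t+2^{1/N}t\bigr)^N I,\qquad 0\le t\le 1,
\end{equation}
which joins $I$ to $2I$. That paper ends by proposing that geodesics and distances be used to draw conclusions about training, on the model of Karmarkar's work on interior-point methods \cite{Karmarkar}. Strong comparisons do hold for those methods: a primal-dual central path is at most $\sqrt2$ times as long as a shortest path \cite{NT}. We ask what the corresponding factor is for the DLN, and we answer the question for least squares losses and the endpoints of Equation \ref{eq:geodesic}.

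\subsection{Lengths of Optimization Paths}
For the Euclidean gradient flow of a convex quadratic in $n$ variables, the worst ratio of length to distance is $\Theta(\sqrt n)$ \cite{GBR}. At depth one our ratio is therefore $O(d)$, however ill-conditioned the loss is. Nearly shortest paths also occur in overparameterized models with well-conditioned Jacobians \cite{OS}, and ratios of order $\sqrt{\log n}$ occur for natural gradient descent in certain statistical families \cite{SK}. On the other hand, Lasso paths can have exponentially many segments \cite{MairalYu}, and central paths can have exponential Euclidean total curvature \cite{ABGJ}. The limiting dynamics of a two-layer diagonal network, which resemble a Lasso path, make at most $2^d$ jumps \cite{PF}.

The worst-case results for the DLN that we know of concern convergence time \cite{Shamir}, Kurdyka--{\L}ojasiewicz exponents \cite{ERA}, and paths that escape to infinity for losses that are not strongly convex \cite{RC}. The closest general result is due to D'Acunto and Kurdyka \cite{DK}. They bound the length of gradient trajectories of a polynomial in a ball, and they give nonconvex examples that are exponentially long in the number of variables. Applied to the weights of a DLN with a quadratic loss, their bound is $N^{O(Nd^2)}$ times the radius of the ball.

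\section{Main Results}
\begin{definition}[Least Squares Loss]
A \emph{least squares loss} is a positive definite quadratic form in $X-2I$. On $\mathbb{M}_d$, this means
\begin{equation}
E(X)=\sum_j\langle C_j,X-2I\rangle^2,
\end{equation}
where the measurement matrices $C_j$ span $\mathbb{M}_d$. Let $\mathcal{E}_{N,d}$ be the set of these losses whose training path $X$ from $X(0)=I$ converges to $2I$, and put
\begin{equation}
\rho(E)=\frac{\Len(X)}{\dist(I,2I)}.
\end{equation}
We call $E\in\mathcal{E}_{N,d}$ \emph{confined} if $\|X(t)\|\le5\sqrt d=5\|I\|$ for all $t\ge0$.
\end{definition}

\begin{theorem}[Length of Training Paths]\label{thm:length}
There are absolute constants $C$ and $d_0$ such that the following hold for all $N\ge2$ and $d\ge d_0$.
\begin{enumerate}
\item The ratio $\rho$ is unbounded on $\mathcal{E}_{N,d}$.
\item For confined losses,
\begin{equation}
N\,2^{d^2/17}\le\sup_{E\text{ confined}}\rho(E)\le N\,2^{Cd^2}.
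\end{equation}
\end{enumerate}
\end{theorem}

The exponent is proportional to the number of entries of $X$, although the loss is convex and $X$ has only $d$ singular values. Depth contributes one factor of $N$.

The long paths can also be made far from geodesic in shape. Define
\begin{equation}
r(X)^2=N\Tr\bigl((X^TX)^{1/N}\bigr),
\end{equation}
so that $r(X)=\|\mathbf W\|$ for balanced weights and $r(I)=\sqrt{Nd}$.

\begin{theorem}[Curvature of Training Paths]\label{thm:curvature}
There are absolute constants $c>0$ and $d_0$ with the following property. For all $N\ge2$ and $d\ge d_0$ there are a confined loss, an integer $J\ge2^{cd^2}$, and times $t_0<\dots<t_{2J}$ such that the training path from $I$ satisfies:
\begin{enumerate}
\item $r(X(t_j))<\frac14\sqrt{Nd}$ for even $j$, and $r(X(t_j))>\frac34\sqrt{Nd}$ for odd $j$.
\item Its total geodesic curvature is at least $J/2$.
\item Every piecewise geodesic that passes, in order, within distance $\frac15\sqrt{Nd}$ of $X(t_0),\dots,X(t_{2J})$ has at least $J$ corners.
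\end{enumerate}
\end{theorem}

The upper bound in Theorem \ref{thm:length} does not use convexity or the choice of endpoints.

\begin{theorem}[General Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that, for all $N\ge2$, $d\ge1$, and $D\ge2$, and every polynomial loss of degree at most $D$, a training path contained in $\{X\in\mathfrak{M}_d:\|X\|_{\op}\le R\}$ has length at most $D^{Cd^2}\sqrt N\,R^{1/N}$.
\end{theorem}

Both endpoints and the geodesic between them are positive definite. Our last result shows that, for large $d$, the long paths have to leave $\mathbb{P}_d$. In particular, they cannot be produced by diagonal networks.

\begin{theorem}[Positive Definite Paths]\label{thm:positive}
Let $N\ge2$, and let $E$ be a least squares loss whose training path from $I$ stays in $\mathbb{P}_d$. Then $E\in\mathcal{E}_{N,d}$ and $\rho(E)\le12d^2e^{3d/2}$. If $N\ge3$, then also $\rho(E)\le(d+4)^{6+N/2}$.
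\end{theorem}

\begin{remark}
The losses we construct depend on $N$ and $d$, use general linear measurements, and involve widely separated scales. We do not estimate their condition numbers or the constant $d_0$.
\end{remark}

The lower bounds have two parts. Proposition \ref{prop:start} uses a bounded number of extra rows and columns to steer a block of $X$ from $I$ to any prescribed positive definite matrix, after which they have almost no effect on that block. Proposition \ref{prop:long} starts the block near a matrix of low rank, where linear measurements impose about $d^2/16$ quadratic equations. These equations iterate the logistic map. Such chains of quadratics are familiar from Nesterov's Chebyshev--Rosenbrock function \cite{Jarre}. To fit this many into one matrix, we use a version of Strassen's degeneration of matrix multiplication to independent scalar products \cite{Strassen}. Theorem \ref{thm:upper} combines the talweg method of \cite{DK} with Khovanskii's fewnomial bounds \cite{Khovanskii}.

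\section{Proofs}
\subsection{Review of the Metric}\label{sec:review}
Throughout, $N\ge2$ and $\beta=2-2/N\in[1,2)$. If $X=U\Sigma V^T$ is a singular value decomposition, $\mathcal{A}_X$ multiplies the $(k,l)$ entry of $U^TZV$ by
\begin{equation}\label{eq:kernel}
\kappa_{kl}=\sum_{p=1}^N\sigma_k^{\frac{2(N-p)}N}\sigma_l^{\frac{2(p-1)}N}
=\begin{cases}\dfrac{\sigma_k^2-\sigma_l^2}{\sigma_k^{2/N}-\sigma_l^{2/N}}&\sigma_k\ne\sigma_l,\\[2ex] N\sigma_k^\beta&\sigma_k=\sigma_l.\end{cases}
\end{equation}
In particular, $\kappa_{kl}\ge\max(\sigma_k,\sigma_l)^\beta$ and $\kappa_{kl}\ge N\min(\sigma_k,\sigma_l)^\beta$. The operator $\mathcal{A}_X$ is continuous in $X$ on $\mathbb{M}_d$ and real analytic on $\mathfrak{M}_d$.

\begin{lemma}[Cone Structure]\label{lem:cone}
We have $\|\grad r\|_g=1$ and $\Hess(r^2/2)=g$. Consequently:
\begin{enumerate}
\item Equation \ref{eq:geodesic} is a shortest path, and
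\begin{equation}\label{eq:distance}
(\log2)\sqrt{d/N}\le\dist(I,2I)=\sqrt{Nd}\,(2^{1/N}-1)\le\sqrt{d/N}.
\end{equation}
\item If $r$ has maximum $r_*$ on a smooth regular arc and is at most $r_*/3$ at both ends, the arc has total geodesic curvature at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f=r^2/2$. Then $\nabla f=U\Sigma^{2/N-1}V^T$, so $\grad f=NX$ and $\|\grad f\|_g^2=\langle\nabla f,NX\rangle=r^2$. Since $\mathcal{A}_{sX}=s^\beta\mathcal{A}_X$, the flow $X\mapsto e^{Nt}X$ of $\grad f$ multiplies $g$ by $e^{2t}$. The Hessian of $f$ is half the Lie derivative of $g$ along $\grad f$, so it equals $g$.

Since $r$ is $1$-Lipschitz, $\dist(I,2I)\ge r(2I)-r(I)$. Equation \ref{eq:geodesic} follows $\grad r$ and attains this bound. The inequalities in (1) follow from $s\log 2\le2^s-1\le s$ on $[0,1]$.

For (2), use arclength $s$ with the maximum at $s=0$. Let $k_g\ge0$ be the geodesic curvature and $K$ its integral over the arc. Then $f'(0)=0$ and $f''\ge1-r_*k_g$. For $s\ge0$ this gives $f'(s)\ge s-r_*K$, and hence
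\begin{equation}
f(s)\ge\tfrac12r_*^2+\tfrac12s^2-r_*Ks\ge\tfrac12r_*^2(1-K^2).
\end{equation}
Evaluating at the end of the arc gives $K^2\ge8/9$.
\end{proof}

\begin{remark}
We checked Equation \ref{eq:geodesic} directly because the more general formula of \cite[Theorem 2.3]{Chen} needs an additional hypothesis. For $N=2$ and $A,B\in\mathbb{P}_d$, that formula is $X=S^2$ with $S=(1-t)A^{1/2}+tB^{1/2}$. In an eigenbasis of $S$, with eigenvalues $s_k$,
\begin{equation}
\frac{d^2}{dt^2}\frac{r^2}{2}=2\sum_{k,l}\dot S_{kl}^2,\qquad \|\dot X\|_g^2=\sum_{k,l}\frac{(s_k+s_l)^2}{s_k^2+s_l^2}\dot S_{kl}^2 .
\end{equation}
By Lemma \ref{lem:cone} these agree along a geodesic. Here they agree only if $A$ and $B$ commute.
\end{remark}

We will build losses on subspaces. Let $\mathcal V\subset\mathbb{M}_d$ be a space of block diagonal matrices in which each block ranges over the symmetric matrices, the scalar matrices, or the matrices $\left(\begin{smallmatrix}p&-q\\q&p\end{smallmatrix}\right)$. We identify the last kind with $z=p+iq\in\mathbb{C}$. By Equation \ref{eq:flow}, $\mathcal{A}_X$ preserves $\mathcal V$ and acts block by block when $X\in\mathcal V$. The metric on $\mathcal V$ is thus a product, in which a block $z$ and a block $wI_m$ with $w>0$ contribute
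\begin{equation}\label{eq:blocks}
\frac{2|dz|^2}{N|z|^\beta}\qquad\text{and}\qquad\frac{m\,dw^2}{Nw^\beta}=Nm\,\bigl(d(w^{1/N})\bigr)^2 .
\end{equation}
Let $\pi$ be the orthogonal projection onto $\mathcal V$. A least squares loss $F$ on $\mathcal V$ extends to the least squares loss $F(\pi X)+\|X-\pi X\|^2$ on $\mathbb{M}_d$. Its training paths that start in $\mathcal V$ stay in $\mathcal V$, and they are the gradient flow lines of $F$ for the restricted metric. We make this extension without further comment.

The next lemma uses the matrix form of the Bregman divergence familiar from diagonal networks (see \cite{PF}). Its second part is the singular value equation of \cite{ACHL}. Put
\begin{equation}
\varphi(\sigma)=\int_2^\sigma(s-2)s^{-\beta}\,ds .
\end{equation}

\begin{lemma}[Training in $\mathbb{P}_d$]\label{lem:positive}
Let $X$ be a maximal training path of a least squares loss $E$, and suppose it stays in $\mathbb{P}_d$ for $t\geq 0$.
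\begin{enumerate}
\item $\Tr\varphi(X)$ is nonincreasing, the path exists for all $t\ge0$, and $X(t)\to2I$.
\item The eigenvalues can be labelled so that $|\dot\sigma_k|\le N\sigma_k^\beta\|\nabla E\|$. If the path is block diagonal, this holds within each block.
\end{enumerate}
\end{lemma}
\begin{proof}
By Equation \ref{eq:kernel}, $\mathcal{A}_X(\varphi'(X))=N(X-2I)$. Hence
\begin{equation}
\frac{d}{dt}\Tr\varphi(X)=-N\langle X-2I,\nabla E\rangle=-2NE .
\end{equation}
The function $\varphi$ is nonnegative and tends to infinity at $0$ and at $\infty$. So the path stays in a compact subset of $\mathbb{P}_d$, and $\int_0^\infty E\,dt<\infty$. Since $E$ is nonincreasing, it tends to $0$.

The path is analytic, so each block has analytic eigenvalues $\sigma_k$ and unit eigenvectors $v_k$. Then $\dot\sigma_k=v_k^T\dot Xv_k=-N\sigma_k^\beta\,v_k^T(\nabla E)v_k$.
\end{proof}

In particular, the lemma applies to every least squares loss on $\Symm_d$ and every starting point in $\mathbb{P}_d$.

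\subsection{Joining Gradient Flows}
We regard a convergent flow line as a path on the compact interval $[0,\infty]$. Two paths are \emph{$\varepsilon$-close} if their Fr\'echet distance for the Euclidean norm is less than $\varepsilon$; that is, they stay within $\varepsilon$ of each other under suitable monotone parameterizations. We write $\gamma_1*\gamma_2$ for $\gamma_1$ followed by $\gamma_2$.

The following lemma is a form of Tikhonov's theorem on fast and slow variables \cite{Tikhonov}. We include a proof because we need to control the path for all time.

\begin{lemma}[Concatenation]\label{lem:join}
Let $\Omega\ni0$ be an open subset of a Euclidean space $\mathcal V$, equipped with a smooth Riemannian metric. Let $\ell\neq0$ be a linear function with kernel $\mathcal L$. Suppose that:
\begin{enumerate}
\item $\gamma_1$ is a compact arc of a flow line of $-\grad\ell$, from $A$ to a point $A_1\in\mathcal L\cap\Omega$.
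\item $F$ is a positive definite quadratic form on $\mathcal L$, and its gradient flow line $\gamma_2$ from $A_1$, for the restricted metric on $\mathcal L\cap\Omega$, converges to $0$.
\end{enumerate}
Then for every $\varepsilon>0$ there is a positive definite quadratic form on $\mathcal V$ whose gradient flow line from $A$ converges to $0$ and is $\varepsilon$-close to $\gamma_1*\gamma_2$.
\end{lemma}
\begin{proof}
Use linear coordinates $(x,y)$ with $x\in\mathcal L$ and $y=\ell$, and write the inverse metric as $\left(\begin{smallmatrix}a&b\\b^T&c\end{smallmatrix}\right)$. For $0<\delta\le1$, the gradient flow of $E_\delta=y^2/2+\delta F(x)$ is
\begin{equation}\label{eq:fastslow}
\dot x=-\delta a\nabla F-by,\qquad\dot y=-\delta b^T\nabla F-cy .
\end{equation}
The inverse of the restricted metric is the Schur complement $a-bb^T/c$. Thus $\gamma_2$ is a flow line of $v(x)=-(a-bb^T/c)(x,0)\nabla F(x)$.

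Choose $e>0$ so that the compact set $\mathcal B=\{F(x)\le2e,\ y^2/2\le2e\}$ lies in $\Omega$ and has diameter less than $\varepsilon$. Choose $S>0$ with $F(\gamma_2(S))<e$. Fix a compact product neighborhood $\mathcal K\subset\Omega$ of $\gamma_2([0,S])$, and let $c_0>0$ be the minimum of $c$ on it.

Let $\zeta>0$ be small. When $\delta=0$, the solution from $A$ traverses $\gamma_1$ and converges to $A_1$. Choose a time $T$ after which it is within $\zeta$ of $A_1$. For all small $\delta$, the solution of Equation \ref{eq:fastslow} is within $\zeta$ of this one on $[0,T]$. Now reset the time $T$ to $0$. The implied constants below do not depend on $\zeta$ or $\delta$.

While the solution is in $\mathcal K$, its speed is $O(|y|+\delta)$, and the second equation gives
\begin{equation}\label{eq:ybound}
|y(t)|=O(\zeta e^{-c_0t}+\delta).
\end{equation}
Subtracting $b/c$ times the second equation from the first gives
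\begin{equation}
\frac{d}{dt}\Bigl(x-\frac bc\,y\Bigr)=\delta v(x)+O(y^2+\delta|y|).
\end{equation}
For $t\le S/\delta$, integration and Equation \ref{eq:ybound} yield $x(t)=A_1+\delta\int_0^tv(x)\,dt'+O(\zeta+\delta)$. By Gronwall's inequality, $x(t)=\gamma_2(\delta t)+O(\zeta+\delta)$.

If $\zeta$ and then $\delta$ are small enough, the solution therefore stays in $\mathcal K$ and within $\varepsilon/2$ of $\gamma_2(\delta t)$ until time $S/\delta$. At that time $y=O(\delta)$, so $E_\delta<2e\delta$. From then on the solution stays in $\{E_\delta\le2e\delta\}\subset\mathcal B$, and it converges to the only critical point $0$. The rest of $\gamma_2$ also lies in $\mathcal B$.
\end{proof}

\subsection{Moving the Starting Point}
For $M_0\in\mathbb{P}_k$, define by functional calculus
\begin{equation}
\psi(\sigma)=\int_1^\sigma\frac{ds}{Ns^\beta},\qquad C_0=\psi(M_0),\qquad\Phi(\tau)=\psi^{-1}(\tau C_0)\quad(0\le\tau\le1).
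\end{equation}
The path $\Phi$ runs from $I$ to $M_0$, its eigenvalues are monotone, and it solves $\Phi'=\mathcal{A}_\Phi(C_0)$.

\begin{proposition}[Change of Starting Point]\label{prop:start}
There is an absolute integer $m$ with the following property. Let $N\ge2$, let $F$ be a least squares loss on $\Symm_k$, and let $\gamma$ be its training path from $M_0\in\mathbb{P}_k$. For every $\varepsilon>0$ there is a loss in $\mathcal{E}_{N,k+m+2}$ whose training path from $I$ has the form $\diag(Z(t),M(t))$, where $\|Z(t)\|_{\op}\le3$ and $M$ is a path in $\mathbb{P}_k$ that is $\varepsilon$-close to $\Phi*\gamma$.
\end{proposition}

The idea is to force an auxiliary $2\times2$ block along a line that passes close to zero. The passage takes as long as we wish, and during it a weak force moves $M$ along $\Phi$.

\begin{proof}
Work in the space of matrices $\diag(z,wI_m,M)$ with $z=p+iq\in\mathbb{C}$, $w\in\mathbb{R}$, and $M\in\Symm_k$. Take $2I$ as the origin, and let $\Omega=\{z\ne0,\ w>0,\ M\in\mathbb{P}_k\}$. We construct four consecutive paths in a decreasing sequence of affine subspaces through $2I$.

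\emph{Stages 1 and 2: going around $z=0$.} For $\eta\ge0$, put
\begin{equation}
\ell_2=q-\eta(2-w),\qquad\ell_1=p-3w+4-\ell_2 .
\end{equation}
Both functions vanish at $2I$. Starting from $I$, follow $-\grad\ell_1$ until $\ell_1=0$. Then, inside $\{\ell_1=0\}$ with the restricted metric, follow $-\grad\ell_2$ until $\ell_2=0$. The block $M$ remains equal to $I$.

We check that these arcs exist. By Equation \ref{eq:blocks}, the inverse metric in $(p,q,w)$ is $N$ times
\begin{equation}
H=\diag\bigl(|z|^\beta/2,\ |z|^\beta/2,\ \mu w^\beta\bigr),\qquad\mu=1/m .
\end{equation}
Let $n_j$ be the coefficient vector of $\ell_j$, and put $H_1=H$ and $H_2=H-Hn_1n_1^TH/(n_1^THn_1)$. Parameterized by the decrease of $\ell_j$, stage $j$ follows the vector field $-H_jn_j/(n_j^TH_jn_j)$. On $\Omega$ this field depends smoothly on $(\mu,\eta,\beta)$, including at $\mu=0$, because the $(p,q)$ parts of $n_1$ and $n_2$ are independent.

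When $\mu=\eta=0$ we have $w\equiv1$, and $z$ follows the segment from $1$ to $i$ and then the segment from $i$ to $-1$. Both segments avoid $0$. By continuous dependence and the compactness of $[1,2]\ni\beta$, we can fix absolute constants $m$ and $0<\eta_0\le1/10$ such that both arcs exist for all $\eta\in[0,\eta_0]$ and satisfy $|z|\le2$ and $|w-1|\le1/10$. The final value $w_0(\eta)$ of $w$ is continuous in $\eta$.

\emph{Stage 3: the slow passage.} Let $\eta>0$. On $\{\ell_1=\ell_2=0\}$ we have $z=3w-4+i\eta(2-w)\ne0$. In the coordinates $(w,M)$, the metric is the product of $g$ on $\mathbb{P}_k$ with $h_\eta(w)\,dw^2$, where
\begin{equation}
h_\eta(w)=\frac{2(9+\eta^2)}{N\,|3w-4+i\eta(2-w)|^\beta}+\frac{m}{Nw^\beta}.
\end{equation}
For small $\alpha>0$, put
\begin{equation}
\ell_3=2-w-\alpha\langle C_0,M-2I\rangle,\qquad w_1=2-\alpha\langle C_0,M_0-2I\rangle\in[1.9,2.1].
\end{equation}
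The flow of $-\grad\ell_3$ is $\dot w=1/h_\eta(w)$, $\dot M=\alpha\mathcal{A}_M(C_0)$. Starting from $(w_0(\eta),I)$, we have $M(t)=\Phi(\alpha t)$ for $t\le1/\alpha$, while the solution of the equation for $w$ reaches $w_1$ at time
\begin{equation}
T(\eta)=\int_{w_0(\eta)}^{w_1}h_\eta(w)\,dw .
\end{equation}
This function is continuous on $(0,\eta_0]$, and $T(\eta_0)$ is bounded independently of $\alpha$. Since $\beta\ge1$, the function $|3w-4|^{-\beta}$ is not integrable at $w=4/3$, so $T(\eta)\to\infty$ as $\eta\to0$. For every small $\alpha$ we can therefore choose $\eta\in(0,\eta_0]$ with $T(\eta)=1/\alpha$. The third arc then ends at $(w_1,M_0)$, where $\ell_3=0$, and its $M$ component is exactly $\Phi$.

\emph{Stage 4: training on $F$.} On $\{\ell_1=\ell_2=\ell_3=0\}$, the block $M$ is a global coordinate and $F(M)$ is a positive definite form. The metric is
\begin{equation}
g+\alpha^2h_\eta(w)\langle C_0,dM\rangle^2,\qquad w=2-\alpha\langle C_0,M-2I\rangle .
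\end{equation}
The functions $h_\eta$ and $h_\eta'$ are bounded on $[1.9,2.1]$ uniformly in $\eta$. So this metric converges to $g$ in $C^1$ on compact subsets of $\mathbb{P}_k$ as $\alpha\to0$. The gradient flow line of $F$ from $M_0$ thus converges to $\gamma$ on bounded time intervals.

By Lemma \ref{lem:positive}, $\gamma$ enters every sublevel set $\{F<e\}$ with $e>0$. When $e$ and $\alpha$ are small, a flow line that enters this set stays there and converges to $2I$. Hence, for small $\alpha$, the fourth path converges to $2I$, has $|w-2|\le1/10$, and has $M$ component $\varepsilon/2$-close to $\gamma$.

Fix such an $\alpha$ and the corresponding $\eta$. Along all four paths, $|z|\le5/2$ and $w\le5/2$. Apply Lemma \ref{lem:join} to $\ell_3$, then to $\ell_2$, and then to $\ell_1$, with total error less than $\min(\varepsilon,1)/2$. This gives the required loss.
\end{proof}

\subsection{A Long Path Near Low Rank Matrices}
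We first place $n^2$ approximate squares in one matrix product. The choice of exponents follows Strassen \cite{Strassen}. Let $x=(x_{ab})_{1\le a,b\le n}$, and set $x_{ab}=0$ for indices outside this range. For $0<\theta<1$, define $P=P_\theta(x)\in\mathbb{M}_{2n}$ by
\begin{equation}
P_{l,a}=\theta^{1+(l-2a)^2}x_{a,l-a},\qquad P_{l,n+b}=\theta^{1+(l-2b)^2}x_{l-b,b},
\end{equation}
where $1\le l\le2n$ and $1\le a,b\le n$.

\begin{lemma}\label{lem:strassen}
The linear map $P_\theta$ is injective and tends to $0$ as $\theta\to0$. Moreover,
\begin{equation}
(P^TP)_{a,n+b}=\theta^{2+2(a-b)^2}q^\theta_{ab}(x),\qquad q^\theta_{ab}(x)=x_{ab}^2+\sum_{s\ne0}\theta^{2s^2}x_{a,b+s}\,x_{a+s,b}.
\end{equation}
\end{lemma}
\begin{proof}
The entry $P_{a+b,a}$ is a nonzero multiple of $x_{ab}$, and every entry has a factor $\theta$. For the identity, sum over rows $l=a+b+s$ and use $(l-2a)^2+(l-2b)^2=2(a-b)^2+2s^2$.
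\end{proof}

\begin{proposition}[An Oscillating Path]\label{prop:long}
Let $N\ge2$, $n\ge3$, $k\ge1$, and $J=2^{n^2-4}$. There are a least squares loss $F$ on $\Symm_{4n+1+k}$ and a positive definite $M_0$ with $\|M_0\|_{\op}\le4$ whose training path has the form $\diag(Y(t),v(t),u(t)I_k)$, with $Y(t)\in\mathbb{P}_{4n}$, and satisfies:
\begin{enumerate}
\item $\|Y(t)\|\le7\sqrt n$ and $0<u(t),v(t)\le9/2$ for all $t\geq0$.
\item There are times $t_0<\dots<t_{2J}$ with $u(t_j)^{1/N}<1/10$ for even $j$ and $u(t_j)>1$ for odd $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\nu=n^2$ and $\delta=10^{-N}/2$. Number the pairs $(a,b)$ by $j=1,\dots,\nu$ in any order.

\emph{Step 1: linear measurements.} Let $\mathcal V$ be the space of symmetric matrices
\begin{equation}
M=\diag(Y,v,uI_k),\qquad Y=\begin{pmatrix}T&P\\P^T&S\end{pmatrix},\qquad T,S\in\Symm_{2n}.
\end{equation}
Write $P=P_\theta(x)+P^\perp$, with $P^\perp$ orthogonal to the image of $P_\theta$. This defines $x_1,\dots,x_\nu$ as functions of $M$. Put
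\begin{equation}
x_{\nu+1}=\frac{2-u}{2-\delta},\qquad s_{ab}=2\theta^{-2-2(a-b)^2}S_{a,n+b},
\end{equation}
and
\begin{equation}
\Psi(M)=\Bigl(T-2I,\ P^\perp,\ u+v-4,\ \bigl(x_{j+1}-4x_j+4s_j\bigr)_{j=1}^\nu\Bigr).
\end{equation}
All of these are linear functions of $M-2I$. Finally, let $F_0=x_1^2+\|Y-2I\|^2$.

\emph{Step 2: a curve of singular matrices.} Consider the manifold
\begin{equation}
\mathcal R=\{M\in\mathcal V:T\in\mathbb{P}_{2n},\ S=P^TT^{-1}P,\ u,v>0\},
\end{equation}
with coordinates $(T,P^\perp,v,x_1,\dots,x_{\nu+1})$. By Lemma \ref{lem:strassen}, a point of $\mathcal R$ satisfies $\Psi=0$ exactly when $T=2I$, $P^\perp=0$, $v=4-u$, and
\begin{equation}\label{eq:chain}
x_{j+1}=4x_j-4q_j^\theta(x),\qquad1\le j\le\nu .
\end{equation}
Equation \ref{eq:chain} is polynomial in $\theta$. At $\theta=0$ it reads $x_{j+1}=f(x_j)$ with $f(x)=4x(1-x)$, and its Jacobian in $(x_2,\dots,x_{\nu+1})$ is triangular with unit diagonal. By the implicit function theorem, for small $\theta$ it has a smooth solution parameterized by $x_1\in[1/4,3/4]$, along which this Jacobian is invertible. As $\theta\to0$, the solution converges in $C^1$ to the one at $\theta=0$.

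Let $\Gamma$ be the corresponding arc of matrices, with $T=2I$, $P=P_\theta(x)$, $S=P^TP/2$, and $v=4-u$. Along $\Gamma$, as $\theta\to0$,
\begin{equation}
Y\to\diag(2I,0),\qquad u\to u^0(x_1):=2-(2-\delta)f^{\circ\nu}(x_1)\in[\delta,2],
\end{equation}
in $C^1$. In particular, $F_0\to x_1^2+8n$ in $C^1$. Fix $\theta$ so small that, along $\Gamma$,
\begin{equation}\label{eq:arc}
|u-u^0(x_1)|<\delta,\qquad\frac{\partial F_0}{\partial x_1}>0,\qquad F_0<8n+1,\qquad\|Y\|_{\op}<3 .
\end{equation}
Then $0<u,v<4$ on $\Gamma$, so $\Gamma\subset\mathcal R$.

\emph{Step 3: the loss.} The map $(x_1,\Psi)$ on $\mathcal R$ is injective on $\Gamma$. Its differential along $\Gamma$ is invertible, by the invertibility of the Jacobian of Equation \ref{eq:chain}. It is therefore a coordinate system on a neighborhood of $\Gamma$ in $\mathcal R$. In these coordinates take the compact tube
\begin{equation}
\mathcal T=\{1/4\le x_1\le3/4,\ \|\Psi\|\le\omega\},
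\end{equation}
where $0<\omega\le1/2$ is so small that the first two inequalities of Equation \ref{eq:arc} hold on $\mathcal T$. Define on $\mathcal V$
\begin{equation}
F=F_0+(8n+1)\,\omega^{-2}\|\Psi\|^2 .
\end{equation}
If $F=0$, then $Y=2I$, so $x_j=s_j=0$ for $j\le\nu$. Then $\Psi=0$ forces $u=v=2$. Thus $F$ is a least squares loss.

On $\mathcal T$ we have $\partial F/\partial x_1=\partial F_0/\partial x_1>0$, so $G=\nabla F(M)\in\mathcal V$ is not orthogonal to $T_M\mathcal R$. Every $M\in\mathcal R$ is congruent to $\diag(I,0,1,I)$ by an invertible matrix depending smoothly on $M$. Hence every tangent vector has the form $LM+ML^T$, and it follows that $MG\ne0$. Keeping only the term $p=1$ of Equation \ref{eq:flow}, we obtain from compactness a constant $c_1>0$ with
\begin{equation}\label{eq:progress}
\langle G,\mathcal{A}_M(G)\rangle\ge\|M^{\beta/2}G\|^2\ge c_1\qquad\text{on }\mathcal T .
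\end{equation}

\emph{Step 4: the flow follows the tube.} Let $M_*$ be the point of $\Gamma$ with $x_1=1/2$, and let $M^\epsilon$ be the training path from the positive definite matrix $M_*+\epsilon I$. For small $\epsilon>0$, this starting point has operator norm at most $4$ and loss less than $8n+1$. For all time we then have $u,v>0$, $|u+v-4|\le1/2$, and $\|Y-2I\|\le3\sqrt n$. This proves (1) for $M^\epsilon$.

These paths are uniformly bounded and therefore uniformly Lipschitz. Along a sequence $\epsilon\to0$, they converge locally uniformly to a solution $M^0$ of Equation \ref{eq:flow} with $M^0(0)=M_*$. Since $\beta\ge1$, Lemma \ref{lem:positive} gives
\begin{equation}
e^{-c_2t}\sigma(0)\le\sigma(t)\le e^{c_2t}\sigma(0)
\end{equation}
for each eigenvalue of each block of $M^\epsilon$, with $c_2$ independent of $\epsilon$. So $M^0$ stays in the set where $Y$ is positive semidefinite of rank $2n$ and $u,v>0$. The manifold $\mathcal R$ is relatively open in that set.

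Since $F(M^0(t))\le F(M_*)<8n+1$, the path $M^0$ never reaches $\|\Psi\|=\omega$. By Equation \ref{eq:progress} and $F\ge0$, it cannot remain in $\mathcal T$ forever. It therefore travels inside $\mathcal T$, in finite time, from $x_1=1/2$ to either $x_1=1/4$ or $x_1=3/4$.

\emph{Step 5: counting oscillations.} Write $x_1=\sin^2\vartheta$ with $0\le\vartheta\le\pi/2$, so that $f^{\circ\nu}(x_1)=\sin^2(2^\nu\vartheta)$. In either case $\vartheta$ crosses an interval of length $\pi/12$. This interval contains at least $\lfloor2^\nu/12\rfloor\ge J+1$ points where $u^0=\delta$, and between any two of them there is a point where $u^0=2$. At the first passage times through these points, Equation \ref{eq:arc} gives $u<2\delta=10^{-N}$ and $u>1$ alternately.

These finitely many strict inequalities hold for $M^0$, so they hold for $M^\epsilon$ for some small $\epsilon$. Take $M_0=M_*+\epsilon I$.
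\end{proof}

\subsection{The Lower Bounds}
\begin{proof}[Proof of Theorem \ref{thm:length}]
For (1), apply Proposition \ref{prop:start} with $k=d-m-2$, $F=\|M-2I\|^2$, $M_0=RI$, and $\varepsilon=1$. The resulting path reaches a point with $r\ge\sqrt N(R-1)^{1/N}$. Since $r$ is $1$-Lipschitz, its length tends to infinity with $R$.

For the lower bound in (2), write $d=4n+k+m+3$ with $1\le k\le4$. Take $F$, $M_0$, and the training path $\gamma$ from Proposition \ref{prop:long}, and apply Proposition \ref{prop:start}. We have $\|\Phi\|_{\op}\le4$ and $\|Z\|_{\op}\le3$. Together with Proposition \ref{prop:long}(1), this gives
\begin{equation}\label{eq:confined}
\|X(t)\|\le\tfrac92\sqrt d+\varepsilon ,
\end{equation}
so the loss is confined when $\varepsilon$ is small.

By Equation \ref{eq:blocks}, the block $u$ alone shows that $\Len(\gamma)\ge2J\cdot\frac9{10}\sqrt N$. Length is lower semicontinuous under uniform convergence, so $\Len(X)\ge\Len(M)\ge J\sqrt N$ for small $\varepsilon$. By Equation \ref{eq:distance},
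\begin{equation}
\rho(E)\ge\frac{N\,2^{n^2-4}}{\sqrt d},\qquad n=\frac d4-O(1).
\end{equation}
This is at least $N2^{d^2/17}$ once $d$ exceeds an absolute constant.

The upper bound in (2) follows from Equation \ref{eq:distance} and Theorem \ref{thm:upper}, proved below, with $D=2$ and $R=5\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curvature}]
Use the same construction with $n=\lfloor d/500\rfloor$ and $k=d-4n-m-3$. For large $d$ we have $k\ge0.99d$ and $J=2^{n^2-4}\ge2^{cd^2}$. Equation \ref{eq:confined} still holds.

The blocks $Z$, $Y$, and $v$ have total size $d-k\le d/100$, and the mean of their squared singular values is at most $25$. By Jensen's inequality, they contribute at most $25^{1/N}(d-k)\le0.05d$ to $r^2/N$. The block $uI_k$ contributes less than $0.01d$ at the even times of Proposition \ref{prop:long}, and more than $0.99d$ at the odd times. Since $0.06<1/16$ and $0.99>9/16$, part (1) follows by continuity when $\varepsilon$ is small.

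Applying Lemma \ref{lem:cone}(2) on each interval $[t_{2j},t_{2j+2}]$ gives (2). For (3), the values of $r/\sqrt{Nd}$ at the corresponding points of the piecewise geodesic are alternately below $0.45$ and above $0.55$. Since $r^2$ is convex along geodesics, there is a corner strictly between any two consecutive low points.
\end{proof}

\subsection{The Upper Bounds}
We use the following weakened form of Khovanskii's bound; see \cite[Chapter III]{Khovanskii} and \cite[Corollary 3.3]{GV}.

\begin{theorem}[Khovanskii]\label{thm:khovanskii}
Let $L_1,\dots,L_k$ be real linear functions on $\mathbb{R}^n$. The common zero set of finitely many polynomials of degree at most $\Delta\geq1$ in $\xi\in\mathbb{R}^n$ and $e^{L_1(\xi)},\dots,e^{L_k(\xi)}$ has at most $2^{k^2}(2\Delta)^n(3n\Delta)^k$ connected components.
\end{theorem}

We will have $n=O(d^2)$ but only $k=O(d)$, because fractional powers are applied only to singular values. The depth will enter only through coefficients, which do not affect the bound.

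\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to treat a nonconstant path on a compact time interval. Its singular values lie in $[R_0,R]$ for some $0<R_0<R$. Let
\begin{equation}
\mathcal K=O_d\times O_d\times[\log R_0,\log R]^d\subset\mathbb{R}^{2d^2+d}.
\end{equation}
To $\xi=(U,V,y)\in\mathcal K$ associate $X=U\diag(e^{y_1},\dots,e^{y_d})V^T$. We regard $E$ and
\begin{equation}
H=\|\grad E\|_g^2=\sum_{k,l}\kappa_{kl}\,(U^T\nabla E(X)V)_{kl}^2
\end{equation}
as smooth functions of $\xi$. For $s\in E(\mathcal K)$, let $h(s)$ be the minimum of $H$ on $\mathcal K\cap\{E=s\}$. The training path has speed $\sqrt H$ and satisfies $\dot E=-H$, so
\begin{equation}\label{eq:talweg}
\Len(X)\le\int_{E(\mathcal K)}\frac{ds}{\sqrt{h(s)}}.
\end{equation}
Following \cite{DK}, we bound this integral by the length of curves on which $H$ is nearly minimal.

\emph{Step 1: the comparison curves.} Partition $\mathcal K$ according to which of the numbers $y_1,\dots,y_d,\log R_0,\log R$ coincide. There are at most $(d+2)^{d+2}$ parts $\mathcal S$. Each is an open subset of the product of $O_d\times O_d$ with an affine space. Let $\mathcal S'\subset\mathcal S$ be the open set where $d(E|_{\mathcal S})\ne0$. There $\nabla E\ne0$, so $H>0$. By Sard's theorem, almost every level set of $E$ lies in the union of the sets $\mathcal S'$.

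For $b\in\mathbb{R}^{2d^2+d}$, define
\begin{equation}
\Theta_{\mathcal S}=\bigl\{(\xi,\mu)\in\mathcal S'\times\mathbb{R}:\ d\log H+\langle b,d\xi\rangle=\mu\,dE\ \text{ on }T_\xi\mathcal S\bigr\}.
\end{equation}
These are $\dim\mathcal S$ equations, and their derivative with respect to $b$ is surjective. By parametric transversality, for almost every $b$ each $\Theta_{\mathcal S}$ is a one-dimensional manifold, possibly empty. Fix such a $b$ with $|\langle b,\xi\rangle|\le\log2$ on $\mathcal K$.

For almost every $s\in E(\mathcal K)$, a minimizer $\xi$ of $He^{\langle b,\xi\rangle}$ on $\mathcal K\cap\{E=s\}$ lies in some $\mathcal S'$. The Lagrange multiplier rule gives $(\xi,\mu)\in\Theta_{\mathcal S}$ for some $\mu$, and the choice of $b$ gives $H(\xi)\le4h(s)$. The area formula and $|dE|\le\sqrt H\,\|dX\|_g$ now yield
\begin{equation}\label{eq:compare}
\int_{E(\mathcal K)}\frac{ds}{\sqrt{h(s)}}\le2\sum_{\mathcal S}\int_{\Theta_{\mathcal S}}\frac{|dE|}{\sqrt H}\le2\sum_{\mathcal S}\int_{\Theta_{\mathcal S}}\|dX\|_g .
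\end{equation}

\emph{Step 2: counting intersections.} Let $\chi$ be one of the coordinates of $\xi$. By Sard's theorem, $\Theta_{\mathcal S}\cap\{\chi=c\}$ is discrete for almost every $c$. We describe this set by equations.

The tangent spaces of $\mathcal S$ are spanned by $O(d^2)$ vector fields with affine coefficients. These are $U\Xi$ and $V\Xi$, for $\Xi$ in a basis of the skew symmetric matrices, together with constant fields in $y$. If $y_k=y_l$ on $\mathcal S$, then $\kappa_{kl}=Ne^{\beta y_k}$. Otherwise $\kappa_{kl}=(e^{2y_k}-e^{2y_l})\tau_{kl}$, where the new variable $\tau_{kl}$ is defined by
\begin{equation}
\tau_{kl}\,(e^{2y_k/N}-e^{2y_l/N})=1 .
\end{equation}
The derivative of $\tau_{kl}$ along any of our fields is $\tau_{kl}^2$ times a linear combination of these two exponentials. Hence $E$, $H$, and their derivatives along the fields are polynomials of degree $O(D)$ in $U$, $V$, $\tau$, and the $3d$ exponentials $e^{y_k}$, $e^{2y_k/N}$, $e^{\beta y_k}$.

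After multiplication by $H$, the Lagrange equations are polynomials of degree $O(D)$ in the same quantities and $\mu$. The equations defining $\mathcal S$ and the equation $\chi=c$ have degree at most $2$ in $\xi$. The remaining $O(d^2)$ conditions defining $\mathcal S'$ have the form $\zeta\ne0$ or $\zeta>0$; for the condition $d(E|_{\mathcal S})\neq0$, take $\zeta$ to be the sum of the squared derivatives of $E$ along the fields. Each is expressed with one further variable $t$, as $t\zeta=1$ or $t^2\zeta=1$.

Thus $\Theta_{\mathcal S}\cap\{\chi=c\}$ is the projection of a zero set as in Theorem \ref{thm:khovanskii}, with $n=O(d^2)$, $k=3d$, and $\Delta=O(D)$. When the projection is discrete, each component maps to one point. So for almost every $c$ the set has at most $B=D^{C_1d^2}$ points, where $C_1$ is absolute.

\emph{Step 3: the length of the curves.} Put $\lambda_k=e^{y_k/N}\in(0,R^{1/N}]$. By Step 2 and the area formula, each entry of $U$ or $V$ has total variation at most $2B$ on $\Theta_{\mathcal S}$, and each $\lambda_k$ has total variation at most $R^{1/N}B$. We have
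\begin{equation}
U^T\,dX\,V=(U^TdU)\Sigma+d\Sigma+\Sigma(dV^TV).
\end{equation}
Using $\kappa_{kl}\ge\max(\sigma_k,\sigma_l)^\beta$ for the outer terms and $\kappa_{kk}=N\sigma_k^\beta$ for the middle term,
\begin{equation}
\|dX\|_g\le R^{1/N}\bigl(\|dU\|+\|dV\|\bigr)+\sqrt N\,\|d\lambda\| .
\end{equation}
Equations \ref{eq:talweg} and \ref{eq:compare} therefore give
\begin{equation}
\Len(X)\le2(d+2)^{d+2}B\,R^{1/N}\bigl(4d^2+d\sqrt N\bigr)\le D^{Cd^2}\sqrt N\,R^{1/N}.
\end{equation}
The bound does not depend on $R_0$, so it holds for the whole path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Convergence follows from Lemma \ref{lem:positive}. Since $\varphi(1)\le1/2$, that lemma also shows that every eigenvalue along the path satisfies $\varphi(\sigma)\le d/2$. Now
\begin{equation}
\varphi(\sigma)\ge\int_\sigma^1s^{-\beta}\,ds\quad(\sigma\le1),\qquad\varphi(\sigma)\ge\frac12\int_4^\sigma s^{2/N-1}\,ds\quad(\sigma\ge4).
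\end{equation}
Hence all eigenvalues lie in $[\sigma_-,\sigma_+]$ with $\sigma_-=e^{-d/2}$ and $\sigma_+=4e^d$. If $N\ge3$, then $\beta\ge4/3$, and we may instead take $\sigma_-=(d+4)^{-3}$ and $\sigma_+=(d+4)^{N/2}$. With either choice,
\begin{equation}
\|X-2I\|\le R:=\sqrt d\,\sigma_+,\qquad\|\grad E\|_g\ge\sqrt N\,\sigma_-\|\nabla E\| .
\end{equation}

Write $E=\frac12\sum_{i=1}^{d^2}h_i\xi_i^2$ in orthonormal coordinates centered at $2I$. At a point of the path where $E=s$, the terms with $h_iR^2<s$ contribute at most $s/2$. The other terms contribute at least $s/2$, so $\|\nabla E\|^2\ge s\min\{h_i:h_iR^2\ge s\}$. Parameterizing the path by $s$ gives
\begin{equation}
\Len(X)\le\frac1{\sqrt N\,\sigma_-}\sum_{i=1}^{d^2}\int_0^{h_iR^2}\frac{ds}{\sqrt{h_is}}=\frac{2d^2R}{\sqrt N\,\sigma_-}.
\end{equation}
By Equation \ref{eq:distance}, $\rho(E)\le3d^2\sigma_+/\sigma_-$. The two choices of $\sigma_\pm$ give the two bounds.
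\end{proof}

\section{Open Problems}
Three questions remain. (1) What is the smallest width at which $\rho$ is unbounded? For $d=1$ the ratio is always $1$. (2) Can the exponent $d^2$ be reached by weighted matrix completion, in which each measurement reads a single entry, if other endpoints are allowed? (3) Is the total curvature of a confined path at most $2^{O(d^2)}$ at fixed depth? Theorem \ref{thm:upper} gives such a bound for the number of oscillations in Theorem \ref{thm:curvature}, but it does not control curvature.

\end{document}
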